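# The price of data-driven tuning for truncated realized variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Brownian motion with compound Poisson jumps whose density is positive and finite at the origin, the threshold minimizing the mean squared error (MSE) of the truncated realized variation is asymptotically $\sqrt{2\sigma^2h\log(1/h)}$. Fixed-point tuning was designed to make this threshold feasible. We show that its advantage is a superefficiency effect, which no estimator reproduces uniformly on a fixed interval of volatilities. For driftless models with deterministic Hölder volatility and compound Poisson jumps with five moments, we then compute the excess MSE of fixed-point estimators over logarithmic and small-power threshold rates. The best constant is $3$, and the constant $2$ inflates the excess by a factor of almost $\sqrt n$. Finally, suppose that the log-volatility has the Brownian modulus of continuity and that the jumps, measured in units of volatility, have intensity at most $\lambda$ and Lévy density at most $K$ on $[-1,1]$. Under normalized quadratic loss capped at one, the minimax risk over all estimators is
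$$\frac{2}{n+2-\lambda}+\Big(\frac{2K}{5}+o(1)\Big)\Big(\frac{3\log n}{n}\Big)^{5/2}.$$
A rescaled fixed-point estimator with constant $3$ attains it without knowledge of $\lambda$ or $K$.

*Keywords:* High-frequency data; higher-order minimax risk; integrated volatility; threshold selection.

## 1. Introduction

Suppose that a process $X$ is observed on $[0,1]$ at spacing $h=1/n$. The truncated realized variation
$$\mathrm{TRV}_n(\varepsilon)=\sum_{i=1}^n(\Delta_i^nX)^2\mathbf 1_{\{|\Delta_i^nX|\le\varepsilon\}}$$
estimates its integrated volatility in the presence of jumps (Mancini, 2009). When the jumps have finite activity, many thresholds give the same efficient limit law. A choice among them must therefore rest on higher-order terms.

Two such choices are known for constant volatility and a jump density that is positive and regular at zero. Figueroa-López and Nisen (2013) minimized the expected number of misclassified increments and obtained $\sqrt{3\sigma^2h\log(1/h)}$. Figueroa-López, Li and Nisen (2020) refined this formula, cautioning in their Remark 2.4 that it need not minimize the MSE. Indeed, Figueroa-López and Mancini (2019) found that the MSE is minimized at
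$$\varepsilon_n^\star\sim\sqrt{2\sigma^2h\log(1/h)}.\tag{1}$$

Both formulas involve the unknown $\sigma^2$. Motivated by (1), Boniece, Figueroa-López and Han (2023), hereafter BFH, replace $\sigma^2$ by a fixed point of the truncation procedure, computed globally or on local windows. They prove efficient central limit theorems and suggest that the construction makes nearly MSE-optimal behavior available in practice. Their limit theorems, however, do not reach the order at which (1) is optimal.

Existing lower bounds do not reach that order either. Finite-activity jumps cost nothing to first order (Aït-Sahalia, 2004; Aït-Sahalia and Jacod, 2007). The slower minimax rates in Jacod and Reiß (2014) and Liu (2026) concern jumps of infinite variation. For the related iterated Huber-skip estimators in regression, Johansen and Nielsen (2013) and Jiao and Nielsen (2017) give first-order expansions and limit laws for false detections.

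In this paper we determine how far data-driven tuning can go. We work with compound Poisson jumps and without drift or leverage, the setting in which (1) was derived. Consider constant volatility, and let $m$ be the limiting expected number of Brownian increments above the threshold. We show that the relative MSE is
$$\frac2n+\big(4m(m-1)+o(1)\big)\frac{\log^2n}{n^2}\quad\text{if the threshold uses the true }\sigma^2,$$
$$\frac2n+\big(4m(m+1)+o(1)\big)\frac{\log^2n}{n^2}\quad\text{if it uses the fixed point.}$$
The first expression is minimized at $m=1/2$, in agreement with (1). A threshold that knows $\sigma^2$ profits from false detections, because they occur more often when the realized variance overshoots. Once the threshold is estimated, this profit becomes a loss.

We go on to show that the best feasible constant is $3$, so the two optimality criteria agree after all. We also prove matching lower bounds over all estimators, including the minimax expansion in the abstract. For a Lévy density of order $|x|^{\beta-1}$ at zero, with $0<\beta\le1$, the constant becomes $2+\beta$, and no estimator has asymptotically minimal regret for two values of $\beta$ at once.

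Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 compares threshold rates in current use. Proofs and auxiliary lemmas are in Appendices A and B.

## 2. Framework and setting

We observe $X_{ih}$, $0\le i\le n$, where
$$X_t=\int_0^t\sigma_s\,dW_s+\int_0^t\gamma_s\,dJ_s.\tag{2}$$
The target is $C=\int_0^1\sigma_s^2ds$, and we write $Q=\int_0^1\sigma_s^4ds$.

Fix $\lambda,K>0$ and $\beta\in(0,1]$. Let $\mathcal N=\mathcal N(\lambda,K,\beta)$ be the set of Lévy measures $\nu$ such that
$$|\nu|:=\nu(\mathbb R)\le\lambda,\qquad \nu(dx)\le K|x|^{\beta-1}dx\ \text{ on }[-1,1].$$
The main case is $\beta=1$, which includes Gaussian and double exponential jumps. The following assumption is in force throughout.

**Assumption 2.1.** The functions $\sigma,\gamma$ are deterministic, continuous and positive on $[0,1]$. The process $J$ is compound Poisson with Lévy measure $\nu\in\mathcal N$, and is independent of the Brownian motion $W$.

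Volatility that is random but independent of $(W,J)$ is covered conditionally on its path. For statements about one fixed model we add the following.

**Assumption 2.2.** The density of $\nu$ satisfies $|x|^{1-\beta}\nu(x)\to K_\pm$ as $x\to0^\pm$, with $K_++K_->0$. Moreover, $\int|x|^5\nu(dx)<\infty$.

Write
$$Y_i=\sqrt n\,\Delta_i^nX=\sqrt{v_i}\,Z_i+\zeta_i,\qquad v_i=n\int_{(i-1)h}^{ih}\sigma_s^2ds,$$
where the $Z_i$ are independent standard normal variables and $\zeta_i$ is the contribution of the jumps. Let $\mathcal J$ be the set of indices whose interval contains a jump, and let $\mathcal I$ be its complement. As in BFH, the benchmark is the oracle that knows $\mathcal J$:
$$\mathscr C_n=h\sum_{i\in\mathcal I}Y_i^2.$$

Given a threshold rate $r_n=hu_n$, the fixed-point estimator is constructed as follows.

1. For each $i$, choose a deterministic window $A_i\subset\{1,\dots,n\}$ of consecutive indices, with $i\in A_i$ and $k_n\le|A_i|\le2k_n$.
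2. Let $\widehat c_0(i)$ be the local realized variance $|A_i|^{-1}\sum_{j\in A_i}Y_j^2$, or the local bipower variation $\frac{\pi}{2}|A_i|^{-1}\sum_{j,j+1\in A_i}|Y_jY_{j+1}|$.
3. Starting from $\widehat c_0(i)$, iterate the map
$$\Psi_i(\xi)=\frac1{|A_i|}\sum_{j\in A_i}Y_j^2\mathbf 1_{\{Y_j^2\le u_n\xi\}}.$$
It is nondecreasing and takes finitely many values, so the iterates reach a fixed point $\widehat c(i)$.
4. Retain increment $i$ if $Y_i^2\le u_n\widehat c(i)$, and set $\widehat C_n=h\sum_iY_i^2\mathbf 1_{\{Y_i^2\le u_n\widehat c(i)\}}$.

The choice $k_n=n$ gives the uniform estimator of BFH. Centered windows give their localized estimator, except that near the endpoints we move the window inside the sample, whereas they pad it with zeros.

**Assumption 2.3.** We have $\liminf u_n/\log n>1$. For some $a>0$ and all large $n$, $k_n\ge n^a$ and $u_n\le k_n^{1/4}$. Finally,
$$\omega_n:=\max_i\max_{j\in A_i}|v_j/v_i-1|=o(1/\log n).$$

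The last condition always holds for constant $\sigma$. It also holds for Hölder $\sigma$ of any positive exponent if $k_n\le n^{1-a}$.

We write $x_n\lesssim y_n$ for $x_n=O(y_n)$, and $x_n\sim y_n$ for $x_n/y_n\to1$. With $Z$ standard normal, put
$$m_n=n\,\mathbb P(Z^2>u_n)\sim n\sqrt{2/(\pi u_n)}\;e^{-u_n/2}.$$

## 3. Main results

### 3.1. The optimal feasible threshold

Define
$$\kappa=\frac{K_++K_-}{4+\beta}\int_0^1\sigma_s^{4+\beta}\gamma_s^{-\beta}ds,\qquad \Gamma_n^\star=\kappa\Big(\frac{(2+\beta)\log n}{n}\Big)^{2+\beta/2}.$$

**Theorem 3.1.** *Under Assumptions 2.1–2.3, the following hold.*

*(i) With $\Gamma_n=r_n^2\,(m_nQ+m_n^2C^2)+\kappa\, r_n^{2+\beta/2}$,*
$$\mathbb E(\widehat C_n-C)^2-\mathbb E(\mathscr C_n-C)^2\ \sim\ \mathbb E(\widehat C_n-\mathscr C_n)^2\ \sim\ \Gamma_n.$$

*(ii) We have $\Gamma_n\ge(1-o(1))\Gamma_n^\star$. Moreover, $\Gamma_n\sim\Gamma_n^\star$ if and only if*
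$$u_n\sim(2+\beta)\log n\quad\text{and}\quad u_n-(2+\beta)\log n+(1+\beta)\log\log n\to\infty.$$
*In particular, $r_n=(2+\beta)h\log(1/h)$ is optimal.*

*(iii) Every function $T_n$ of the observations, even one that depends on $\sigma$, $\gamma$ and $\nu$, satisfies*
$$\mathbb E(T_n-\mathscr C_n)^2\ge(1-o(1))\Gamma_n^\star.$$

Thus no procedure approximates the oracle better than the correctly tuned fixed point. The next result explains why (1) gives a different answer.

**Proposition 3.2.** *Let $\sigma$ be constant, let $\gamma\equiv1$, and let Assumption 2.2 hold.*

*(i) If $k_n=n$ and $m_n\to m\in(0,\infty)$, then*
$$\mathbb E\Big(\frac{\mathrm{TRV}_n(\sigma\sqrt{r_n})}{\sigma^2}-1\Big)^2=\frac2n+\big(4m(m-1)+o(1)\big)\frac{\log^2n}{n^2},$$
$$\mathbb E\Big(\frac{\widehat C_n}{\sigma^2}-1\Big)^2=\frac2n+\big(4m(m+1)+o(1)\big)\frac{\log^2n}{n^2}.$$

*(ii) For every estimator $T_n$, which may depend on $\nu$, and every interval $\Theta$ of length $\Lambda$,*
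$$\sup_{\log\sigma^2\in\Theta}\mathbb E\Big(\frac{T_n}{\sigma^2}-1\Big)^2\ge\frac{2}{n+2+8\pi^2/\Lambda^2}.$$

Taking $m=1/2$ shows that $\varepsilon_n^\star$ improves on $2/n$ by at least $(1-o(1))n^{-2}\log^2n$. By (ii), an estimator can retain a fixed fraction of this gain throughout $\Theta$ only if $\Lambda=O(1/\log n)$. It would have to know $\sigma^2$ in advance, up to a vanishing relative error.

### 3.2. Minimax bounds

An estimator might have small MSE without being close to $\mathscr C_n$, so we now bound the risk itself. To obtain a model that is invariant under changes of scale, we take $\gamma=\sigma$ in (2). Fix $\rho\ge0$, and let $\mathcal S$ be the class of positive functions satisfying
$$|\log\sigma_t-\log\sigma_s|\le\rho\sqrt{|t-s|\log(e/|t-s|)},\qquad s,t\in[0,1].$$
This is the Brownian modulus of continuity, and $\rho=0$ gives constant volatility. The risk is
$$R_n(T;\sigma,\nu)=\mathbb E\Big[\frac{(T-C)^2}{Q}\wedge1\Big].$$
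We cap the loss because $\mathcal N$ imposes no moment condition on large jumps.

At the precision considered here, one must compensate for the discarded intervals. Partition $\{1,\dots,n\}$ into blocks $A$ of consecutive indices, with sizes between $k_n=\lfloor\sqrt n\rfloor$ and $2k_n$. Run the procedure of Section 2 with $u_n=c\log n$, taking $A_i$ to be the block containing $i$. Let $\widehat S_A$ be the average of the retained $Y_i^2$ in block $A$, or zero if there are none. Define
$$\widehat C_n^\circ(c)=\frac1{n+2}\sum_A|A|\,\widehat S_A,\qquad \Pi_n(c)=\frac{2K}{4+\beta}\Big(\frac{c\log n}{n}\Big)^{2+\beta/2}.$$

**Theorem 3.3.** *In model (2) with $\gamma=\sigma$,*
$$\inf_{T}\ \sup_{\sigma\in\mathcal S,\ \nu\in\mathcal N}R_n(T;\sigma,\nu)=\frac2{n+2-\lambda}+(1+o(1))\,\Pi_n(2+\beta),$$
*where the infimum is over all estimators. The maximal risk of $\widehat C_n^\circ(2+\beta)$ has the same expansion.*

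The first term is the risk under constant volatility when the jump locations are known, up to $O(n^{-3})$. The second is the price of not knowing them. The optimal estimator uses none of $\lambda$, $K$ and $\rho$.

One might prefer a larger $c$ in order to lose less when there are no jumps. Borrowing the insurance terminology of Anscombe (1960), define the premium and the regret of an estimator by
$$\mathrm{Prem}_n(T)=\sup_{\sigma\in\mathcal S}R_n(T;\sigma,0)-\frac2{n+2},$$
$$\mathrm{Reg}_n(T)=\sup_{\sigma\in\mathcal S,\ \nu\in\mathcal N}\Big\{R_n(T;\sigma,\nu)-\frac2{n+2-|\nu|}\Big\}.$$
The fixed-point family achieves the best possible exchange between the exponent of the premium and the constant in the regret.

**Theorem 3.4.** *In the setting of Theorem 3.3, let $c\ge2+\beta$. Every sequence of estimators with $\mathrm{Prem}_n(T_n)\le n^{-1-c/2+o(1)}$ satisfies*
$$\mathrm{Reg}_n(T_n)\ge(1-o(1))\,\Pi_n(c).$$
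*The estimator $\widehat C_n^\circ(c)$ meets this constraint on the premium, and its regret is $(1+o(1))\Pi_n(c)$.*

**Remark 3.5.** Exact adaptation to $\beta$ is impossible. Let $\beta<\beta'\le1$. The premium never exceeds the regret, so an estimator whose regret has the optimal order for $\beta'$ meets the constraint with $c=2+\beta'$. Its regret for $\beta$ then exceeds the optimum by an asymptotic factor of at least $\big((2+\beta')/(2+\beta)\big)^{2+\beta/2}$.

## 4. Comparison of threshold rates

For $\beta=1$, Theorem 3.1 gives the following equivalents. The first and last rates are those simulated by BFH.

| Threshold rate $r_n$ | Excess MSE over the oracle |
|---|---|
| $2h(\log n-\log\log n)$ | $\frac4\pi\, C^2(\log n)^3\,n^{-2}$ |
| $ch\log n$, $2\le c<3$ | $\sqrt{2/\pi}\;Q\,(c\log n)^{3/2}\,n^{-1-c/2}$ |
| $ch\log n$, $c\ge3$ | $\kappa\,(c\log n)^{5/2}\,n^{-5/2}$ |
| $16h^{0.98}$ | $1024\,\kappa\,n^{-2.45}$ |

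These comparisons are asymptotic, and we report no simulations. Bounded additive changes in $u_n$ do not affect optimality in Theorem 3.1(ii), but they can matter in finite samples. For example, the refined misclassification threshold of Figueroa-López, Li and Nisen (2020) corresponds to
$$u_n=3\log(1/h)-2\log\big(\sqrt{2\pi}\,\sigma\nu(0)\big).$$
With the parameters of the finite-activity design of BFH, this is about $12.6$, whereas their two rates correspond to $15.2$ and $19.5$. Their finding that the smaller rate performs better is therefore compatible with our results.

## Appendix A: Proofs

We drop the subscript $n$ from $k_n,u_n,r_n,m_n$ and put $L=\log n$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$. By Cauchy–Schwarz, a variable with polynomially bounded second moment has negligible expectation on an event of negligible probability.

Unless Assumption 2.2 is invoked, all estimates are uniform in $i$ and in $\nu\in\mathcal N$. They are also uniform over equicontinuous families of $(\sigma,\gamma)$ that are bounded above and away from zero and share a bound $\omega_n=o(1/L)$.

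Fix $\epsilon\in(0,1/2]$ such that $u\ge(1+2\epsilon)L$ for large $n$. Set
$$\delta=k^{-1/2-\epsilon/4},\qquad \eta=\omega_n+Lk^{-1/2},\qquad u_\pm=u(1\pm2\eta),$$
$$p=h(m+r^{\beta/2}),\qquad g=r^2(m+m^2+r^{\beta/2}).$$
Note that $hu^2p\le g$. For $l=0,1,2$,
$$\mathbb E[Z^{2l};Z^2>u_\pm]=u^l(hm+o(p)),\qquad e^{-u_-/2}\lesssim\sqrt u\,p.\tag{3}$$
Along subsequences where $u/L$ is bounded, this follows from Mills' ratio because $u\eta\to0$. Along subsequences where $u/L\to\infty$, all the Gaussian terms are negligible.

When $\nu=0$ and $u=O(L)$, the estimates below remain valid with $r^{\beta/2}$ deleted from $p$ and $g$. Indeed, the jump terms then vanish, and $m$ is bounded below by a power of $n$.

### A.1. Locating the fixed point

Define
$$\Sigma_i=\sum_{j\in A_i}v_j(Z_j^2-1),\qquad V_i=\frac1{|A_i|}\sum_{j\in A_i\setminus\{i\}}v_jZ_j^2,\qquad \mathcal V_i=[v_i(1-\eta),v_i(1+\eta)].$$
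The variable $V_i$ is independent of $(Z_i,J)$. Let $G$ be the event on which the following hold:

- (G1) $|\mathcal J|\le L$ and $\max_jZ_j^2\le L^2$;
- (G2) $|\Sigma_i|\le L^{3/4}\sqrt k$ for all $i$;
- (G3) every window contains at most $4k^{(1-\epsilon)/2}$ indices $j$ with $Z_j^2>(1+\epsilon)L$;
- (G4) $\widehat c_0(i)\ge(1-\epsilon/4)v_i$ for all $i$.

**Lemma A.1.** *The probability of $G^c$ is negligible. For large $n$, on $G$ we have $V_i\in\mathcal V_i$ and $|\widehat c(i)-V_i|\le\delta$ for all $i$.*

*Proof.* Poisson and Gaussian tail bounds give (G1), and Bernstein's inequality gives (G2). The count in (G3) is binomial with mean at most $2kn^{-(1+\epsilon)/2}\le2k^{(1-\epsilon)/2}$, so Chernoff's bound applies.

Under (G1), deleting the terms that involve $\mathcal J$ shows that $\widehat c_0(i)$ is at least the same statistic computed from the $\sqrt{v_j}Z_j$, minus $O(L^3/k)$. That statistic has mean $v_i(1+o(1))$. Bernstein's inequality, applied separately to even and odd terms in the bipower case, gives (G4).

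Now work on $G$. Conditions (G1) and (G2) imply $V_i\in\mathcal V_i$. Put $\xi_0=(1-\epsilon/4)v_i$. Since $(1+2\epsilon)(1-\epsilon/4)\ge1+3\epsilon/2$, the sum $\Psi_i(\xi_0)$ retains every $j\in A_i\cap\mathcal I$ with $Z_j^2\le(1+\epsilon)L$. Hence
$$\Psi_i(\xi_0)\ge V_i-O\big(L^2(L+k^{(1-\epsilon)/2})/k\big)\ge V_i-\delta\ge\xi_0.$$
By (G4) and monotonicity, every iterate is at least $\xi_0$, and so $\widehat c(i)\ge V_i-\delta$.

Conversely, any fixed point $\xi$ satisfies $\xi\le V_i+O(L^2/k)+Lu\xi/k$. As $Lu/k\le Lk^{-3/4}=o(\delta)$, this gives $\xi\le V_i+\delta$. ∎

The signed classification errors are
$$e_i=\mathbf 1_{\{Y_i^2\le u\widehat c(i)\}}-\mathbf 1_{\{i\in\mathcal I\}},\qquad\text{so that}\qquad\widehat C_n-\mathscr C_n=h\sum_iY_i^2e_i.$$
On $G$ we have $v_iu_-\le u\widehat c(i)\le v_iu_+$, and therefore
$$|e_i|\le\bar e_i:=\mathbf 1_{\{i\in\mathcal I,\ Z_i^2>u_-\}}+\mathbf 1_{\{i\in\mathcal J,\ Y_i^2\le v_iu_+\}}.$$
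The variable $\bar e_i$ depends only on the $i$th interval. With $\Xi=1+\sum_{j\in\mathcal J}(1+Z_j^2)$, we obtain from (3) and Lemma B.1(iii) that
$$\mathbb E\bar e_i\lesssim p,\qquad\mathbb E\big[\Xi\,(1+Y_i^2)\,\bar e_i\big]\lesssim up.\tag{4}$$
Here we used that the terms of $\Xi$ with $j\ne i$ are independent of the $i$th interval and have bounded total mean.

### A.2. The effect of scale invariance

The next proposition is the main step. For a deterministic threshold at the level (1) and $d=2$, the expectation below has exact order $u^2p$. That term produces the gain in Proposition 3.2.

**Proposition A.2.** *For $d\in\{0,2\}$, we have $\mathbb E[\Sigma_i|Y_i|^de_i;G]=o(u^2p)$.*

*Proof.* We first replace $e_i$ by
$$\tilde e_i=\mathbf 1_{\{i\in\mathcal J,\ Y_i^2\le uV_i\}}-\mathbf 1_{\{i\in\mathcal I,\ v_iZ_i^2>uV_i\}}.$$
On $G$, the two can differ only if $|Y_i^2-uV_i|\le u\delta$. Given $V_i\in\mathcal V_i$, this confines $Y_i$ to a set of length $O(\delta\sqrt u)$. The density of $Y_i$ on that set is $O(\sqrt u\,p)$, by (3) and Lemma B.1(i). By (G2), the replacement changes the expectation by at most
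$$O\big(L^{3/4}\sqrt k\cdot u\cdot\delta up\big)=o(u^2p).$$
We may then remove $G$ at negligible cost. It remains to treat the two indicators in $\tilde e_i$.

*False detections.* Put
$$F=|Z_i|^d\mathbf 1_{\{v_iZ_i^2>uV_i\}},\qquad a_j=\mathbb E[(Z_j^2-1)F].$$
The contribution of the second indicator is a bounded multiple of $\sum_{j\in A_i}v_ja_j$.

The function $F$ is homogeneous of degree $d$ in the vector $(Z_j)_{j\in A_i}$. The norm $R$ of this vector is independent of its direction, and $\mathbb ER^{d+2}=(|A_i|+d)\mathbb ER^d$. Consequently,
$$\sum_{j\in A_i}a_j=d\,\mathbb EF.\tag{5}$$
For $j\ne i$, the function $F$ is nonincreasing in $Z_j^2$, so $a_j\le0$. Identity (5) then gives
$$\sum_{j\ne i}|a_j|=a_i-d\,\mathbb EF\le\mathbb E[Z_i^2F].$$
Since $\mathbb P(V_i\notin\mathcal V_i)$ is negligible, (3) yields
$$\Big|\sum_{j\in A_i}v_ja_j\Big|\le v_i\big(d\,\mathbb EF+\omega_n\mathbb E[Z_i^2F]\big)\lesssim up+\omega_nu^2p=o(u^2p).$$

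*Missed jumps.* The term $j=i$ of $\Sigma_i$ contributes $O(up)$, by Lemma B.1(iii). Let $q_i$ be the density of the measure $\mathbb P(Y_i\in dy,\ i\in\mathcal J)$, and put
$$\psi(x)=\int_{y^2\le ux}|y|^dq_i(y)\,dy.$$
By independence, the remaining terms of $\Sigma_i$ contribute
$$|A_i|\;\mathbb E\big[(V_i-\mathbb EV_i)\big(\psi(V_i)-\psi(\mathbb EV_i)\big)\big].$$
Lemma B.1(i) shows that $\psi$ is $O(up)$-Lipschitz on $\mathcal V_i$, which contains $\mathbb EV_i$. Also $0\le\psi(x)\le1+ux$ and $\operatorname{Var}V_i\lesssim1/k$. The last display is therefore $O(up)=o(u^2p)$. ∎

**Proposition A.3.** *Let $U_n=h^2\sum_i\int_{y^2\le v_iu}y^4q_i(y)\,dy$. Then*
$$\mathbb E[(\widehat C_n-\mathscr C_n)^2;G]=r^2(mQ+m^2C^2)+U_n+o(g),\tag{6}$$
$$\mathbb E[(\widehat C_n-\mathscr C_n)(\mathscr C_n-C);G]=o(g).\tag{7}$$

*Proof.* Write $\widehat C_n-\mathscr C_n=D_1-D_0$, where $D_1$ collects the retained indices in $\mathcal J$ and $D_0$ the discarded indices in $\mathcal I$. On $G$ we have $D_l^-\le D_l\le D_l^+$ for $l=0,1$, where
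$$D_0^\pm=h\sum_iY_i^2\mathbf 1_{\{i\in\mathcal I,\ Z_i^2>u_\mp\}},\qquad D_1^\pm=h\sum_iY_i^2\mathbf 1_{\{i\in\mathcal J,\ Y_i^2\le v_iu_\pm\}}.$$
Each of these is a sum of independent variables. By (3) and Lemma B.1(i),
$$\mathbb ED_0^\pm=rmC+o\big(r(m+r^{\beta/2})\big),\qquad\operatorname{Var}D_0^\pm=r^2mQ+o(g),$$
$$\mathbb ED_1^\pm\lesssim r^{1+\beta/2},\qquad\operatorname{Var}D_1^\pm=U_n+o(g).$$
No index contributes to both $D_0^+$ and $D_1^+$. Hence $\mathbb E[D_0^+D_1^+]\le\mathbb ED_0^+\,\mathbb ED_1^+=o(g)$, because $r\to0$. This proves (6).

For (7), we use for each $i$ the decomposition
$$n(\mathscr C_n-C)=\Sigma_i+\sum_{j\notin A_i}v_j(Z_j^2-1)-\sum_{j\in\mathcal J}v_jZ_j^2.$$
Multiply by $Y_i^2e_i$ and integrate over $G$. The first term gives $o(u^2p)$ by Proposition A.2, and the third gives $O(up)$ by (4). The second is centered and independent of $Y_i^2e_i\bar e_i$, which equals $Y_i^2e_i$ on $G$, so its contribution is negligible. Summing over $i$ and multiplying by $h^2$ gives $o(hu^2p)=o(g)$. ∎

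### A.3. Proofs of the results in Section 3.1

*Proof of Theorem 3.1.* By Lemma B.1(i)–(ii) and Assumption 2.2,
$$U_n\sim\frac{K_++K_-}{4+\beta}\,r^{2+\beta/2}\,h\sum_iv_i^{2+\beta/2}\gamma_{ih}^{-\beta}\sim\kappa\,r^{2+\beta/2}.\tag{8}$$
Both $\widehat C_n$ and $\mathscr C_n$ lie between $0$ and $h\sum_iY_i^2$, whose moment of order $5/2$ is polynomially bounded. Hölder's inequality therefore lets us remove $G$ from (6) and (7). Since $g\lesssim\Gamma_n$, part (i) follows.

For (ii), suppose that $u\le cL$ along a subsequence, with $c<2+\beta$. Then $r^2m/\Gamma_n^\star\to\infty$ along it. Along subsequences with $\liminf u/L\ge2+\beta$, we have $\kappa r^{2+\beta/2}\ge(1-o(1))\Gamma_n^\star$. This proves the inequality. It also shows that $\Gamma_n\sim\Gamma_n^\star$ exactly when $u\sim(2+\beta)L$ and $m=o(r^{\beta/2})$. Taking logarithms in the last condition gives the stated criterion.

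For (iii), let $q_i^0$ be $e^{-|\nu|h}$ times the $N(0,v_i)$ density. Different intervals are independent, so
$$\mathbb E(T_n-\mathscr C_n)^2\ge\mathbb E\operatorname{Var}(\mathscr C_n\mid Y_1,\dots,Y_n)=h^2\sum_i\int y^4\,\frac{q_i^0q_i}{q_i^0+q_i}\,dy.$$
Fix $c\in(0,2+\beta)$. On $\{y^2\le cv_iL\}$, Lemma B.1(i) gives $q_i/q_i^0\lesssim n^{(c-2-\beta)/2}\to0$. As in (8), the right side is thus at least $(1-o(1))\kappa(cL/n)^{2+\beta/2}$. Let $c\uparrow2+\beta$. ∎

*Proof of Proposition 3.2.* In (i) we have $u\sim2L$, so $r^2\sim4L^2/n^2$. Put $\xi=\sigma^{-2}Y_1^2\mathbf 1_{\{Y_1^2\le\sigma^2u\}}$. By (3) and Lemma B.1(iii),
$$\mathbb E\xi=1-(m+o(1))r,\qquad\mathbb E\xi^2=3-(m+o(1))ur.$$
The relative MSE of $\mathrm{TRV}_n(\sigma\sqrt r)$ is therefore
$$h\operatorname{Var}\xi+(\mathbb E\xi-1)^2=2h+(m^2-m+o(1))r^2.$$
The second expansion follows from Theorem 3.1(i), because
$$\mathbb E(\mathscr C_n/\sigma^2-1)^2=h^2\,\mathbb E\big[2|\mathcal I|+|\mathcal J|^2\big]=2h+O(h^2).$$

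For (ii), condition on $J$, whose law does not depend on $\sigma$. The estimator becomes a function of $\sigma(Z_1,\dots,Z_n)$, and Lemma B.2 applies with $I=n/2$. ∎

### A.4. Proofs of the results in Section 3.2

*Proof of the upper bounds in Theorems 3.3 and 3.4.* By scale equivariance we may assume $\sigma_0=1$. Our estimates are then uniform over $\mathcal S$, with $\omega_n^2\lesssim Ln^{-1/2}$.

For a block $A$, let $\bar v_A$ be the average of the $v_j$ over $A$, and let $\Sigma_A$ be the common value of $\Sigma_i$ for $i\in A$. Put $M_A=|A\cap\mathcal I|$ and $N_A=|A|-M_A$. Let $S_A$ be the average of $Y_j^2$ over $A\cap\mathcal I$, with $S_A=\bar v_A$ if $M_A=0$. Define
$$\mathscr C_n^\circ=\frac1{n+2}\sum_A|A|S_A,\qquad x_A=|A|(S_A-\bar v_A),\qquad d_A=|A|(\widehat S_A-S_A).$$
Then
$$(n+2)(\mathscr C_n^\circ-C)=\sum_Ax_A-2C,\qquad(n+2)(\widehat C_n^\circ-\mathscr C_n^\circ)=\sum_Ad_A.\tag{9}$$

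*Step 1: the oracle.* Given $M_A$, the set $A\cap\mathcal I$ is a uniformly distributed subset of $A$. Hence the independent variables $x_A$ are centered. When $N_A\le|A|/2$,
$$\mathbb E[x_A^2\mid M_A]=\frac{2|A|}{M_A}\sum_{j\in A}v_j^2+O(\omega_n^2N_A^2),\qquad\frac{|A|}{M_A}\le1+\frac{N_A}{|A|}+\frac{2N_A^2}{|A|^2}.$$
The event $N_A>|A|/2$ has negligible probability. We also have $\mathbb EN_A\le|\nu|h|A|$, $\mathbb EN_A^2\lesssim hk$, $\sum_jv_j^2\le nQ$ and $C^2\le Q$. Therefore
$$\frac{\mathbb E(\mathscr C_n^\circ-C)^2}{Q}\le\frac{2n+2|\nu|+4+O(k^{-1}+\omega_n^2)}{(n+2)^2}\le\frac2{n+2-|\nu|}+O(Ln^{-5/2}).\tag{10}$$
When $\nu=0$, the error terms are absent.

*Step 2: the distance to the oracle.* Let $\widehat M_A$ be the number of retained indices in $A$. On $G$, conditions (G1) and (G3) show that $|A|/M_A$ and $|A|/\widehat M_A$ both equal $1+O(\delta)$. Since $\delta|\Sigma_A|\le1$ for large $n$, we have on $G$
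$$x_A=\Sigma_A+O(\Xi),\qquad|x_A|\lesssim L^{3/4}\sqrt k,\qquad d_A=\frac{|A|}{\widehat M_A}\sum_{i\in A}e_i\Big(Y_i^2-\bar v_A-\frac{x_A}{|A|}\Big).\tag{11}$$
Also $Y_i^2\bar e_i\lesssim L^2$ on $G$. It follows that, on $G$,
$$\widehat C_n^\circ-\mathscr C_n^\circ=\widehat C_n-\mathscr C_n+O\Big(h\sum_i\bar e_i\Big).$$
The remainder has second moment $O(h^2(np+n^2p^2))=O(g/u^2)$. As $U_n\lesssim g$, expansion (6) also holds for $\widehat C_n^\circ-\mathscr C_n^\circ$.

*Step 3: the cross term.* For $A'\ne A$, the centered variable $x_{A'}$ is independent of $d_A\mathbf 1_{\{|d_A|\le n\}}$, which equals $d_A$ on $G$. Thus $\mathbb E[x_{A'}d_A;G]$ is negligible. By (4) and (11), $\mathbb E[|d_A|;G]\lesssim kup$. Finally, (11) gives, on $G$,
$$x_Ad_A=\sum_{i\in A}\Sigma_A(Y_i^2-\bar v_A)e_i+O\Big(\sum_{i\in A}\bar e_i\big[\Xi(1+Y_i^2)+L^{3/2}\big]\Big).$$
By Proposition A.2 and (4), the expectation of this on $G$ is $o(ku^2p)$. Summing over blocks in (9), we obtain
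$$\mathbb E[(\widehat C_n^\circ-\mathscr C_n^\circ)(\mathscr C_n^\circ-C);G]=o(g).$$

*Step 4: conclusion.* The loss is at most one on $G^c$, so
$$R_n(\widehat C_n^\circ;\sigma,\nu)\le\frac{\mathbb E(\mathscr C_n^\circ-C)^2}{Q}+r^2(m+m^2)+\frac{U_n}Q+o(g).$$
Since $\gamma=\sigma$, Lemma B.1(i)–(ii) gives $U_n/Q\le(1+o(1))\Pi_n(c)$. For $c\ge2+\beta$ we have $m=o(r^{\beta/2})$. As $\beta\le1$, we also have $Ln^{-5/2}=o(\Pi_n(c))$. Together with (10), this yields
$$\mathrm{Reg}_n(\widehat C_n^\circ(c))\le(1+o(1))\Pi_n(c).$$
The case $c=2+\beta$ gives the upper bound in Theorem 3.3. When $\nu=0$, the same estimates give $\mathrm{Prem}_n(\widehat C_n^\circ(c))\le O(r^2m)=n^{-1-c/2+o(1)}$. ∎

The lower bounds use only constant volatilities $\sigma^2=e^\theta$. We give $\theta$ the prior of Lemma B.2 with $\Lambda=e^n$, so that $\Lambda^{-2}$ is negligible. For a constant $c'>0$, put
$$b=\sqrt{c'L},\qquad\nu_b(dx)=K|x|^{\beta-1}\mathbf 1_{\{|x|\le b\sqrt h\}}dx,\qquad s=|\nu_b|=\frac{2K}\beta(b^2h)^{\beta/2}.\tag{12}$$
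Note that $\Pi_n(c')$ is a constant multiple of $h^2sb^4$.

*Proof of the lower bound in Theorem 3.3.* Fix $c'<2+\beta$. At volatility $\sigma$, take
$$\nu=\nu_b+(\lambda-s)\,\mathrm{Unif}[H/\sigma,\,2H/\sigma].$$
For fixed large $n$ and all sufficiently large $H$, this measure belongs to $\mathcal N$ for every $\sigma$ in the support of the prior. The large jumps of $X$ are uniform on $[H,2H]$, whatever the value of $\sigma$.

Translating a nonempty sum of such jumps by $x$ changes its law by at most $|x|/H$ in total variation. Let $H\to\infty$ with $n$ fixed. Since the loss is bounded, the Bayes risk converges to that of a modified experiment, in which each increment containing a large jump is replaced by the sum of its large jumps.

In the modified experiment, condition on the large jumps, which are independent of $\theta$. There remain $M\sim\mathrm{Bin}(n,e^{-(\lambda-s)h})$ independent observations, each with the information $I_n(1)$ of Lemma B.4. The event $M<n/2$ has negligible probability. Lemmas B.2 and B.3 and Jensen's inequality show that, up to a negligible term, the minimax risk is at least
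$$\mathbb E\,\frac1{1+MI_n(1)}\ge\frac1{1+I_n(1)\,\mathbb EM}.$$

We have $\mathbb EM=n-\lambda+s+O(h)$ and $s+h=o(n^2\Pi_n(c'))$. Lemma B.4 applies because $c'<2+\beta$, and gives
$$1+I_n(1)\,\mathbb EM\le\frac12\Big(n+2-\lambda-(1-o(1))\frac{n^2}2\Pi_n(c')\Big).$$
The minimax risk is therefore at least $2/(n+2-\lambda)+(1-o(1))\Pi_n(c')$. Let $c'\uparrow2+\beta$. ∎

*Proof of the lower bound in Theorem 3.4.* For $c=2+\beta$, the claim follows from Theorem 3.3. For larger $c$ we place most of the prior weight on the constrained model, in the spirit of Hodges and Lehmann (1952). Choose $2+\beta<c'<c''<c$, and put $\tau=n^{-(c''-2-\beta)/2}$. With the notation (12),
$$\tau sh\,e^{b^2/2}\to0,\qquad n^{-1-c/2+o(1)}=o(\tau\Pi_n(c')).\tag{13}$$

Let $T'$ be the modification of $T_n$ given by Lemma B.3. For $t\in(0,1]$, let $B(t)$ be its Bayes relative MSE under the Lévy measure $t\nu_b$, minus $2/(n+2)$. Let $B_j$ be the same quantity conditional on exactly $j$ jumps; it does not depend on $t$. Writing $P_x(j)=e^{-x}x^j/j!$, we have
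$$B(t)=\sum_{j\ge0}P_{ts}(j)B_j.$$

Given $j$ jumps, $\sum_i\zeta_i^2\le\sigma^2b^2j^2$. By Lemma B.2, the information is at most $n/2+b^2j^2/4$. Hence, for large $n$,
$$B_j+2b^2j^2h^2\ge0\qquad(j\ge1),$$
and the negative part of $B_0$ is negligible. The constraint on the premium, Lemma B.3 and (13) then give $|B_0|=o(\tau\Pi_n(c'))$.

Since $P_{\tau s}(j)\le\tau e^sP_s(j)$ for $j\ge1$,
$$B(\tau)\le|B_0|+\tau e^s\sum_{j\ge1}P_s(j)\big(B_j+2b^2j^2h^2\big)\le\tau e^sB(1)+o(\tau\Pi_n(c')).$$
On the other hand, Lemmas B.2 and B.4 give $B(\tau)\ge(1-o(1))\tau\Pi_n(c')$. Thus $B(1)\ge(1-o(1))\Pi_n(c')$.

By Lemma B.3, $B(1)\le\mathrm{Reg}_n(T_n)+O(sh^2)$, and $sh^2=o(\Pi_n(c'))$. Letting $c'\uparrow c$ completes the proof. ∎

## Appendix B: Auxiliary results

Recall that $q_i$ is the density of $\mathbb P(Y_i\in dy,\ i\in\mathcal J)$.

**Lemma B.1.** *The following hold uniformly in $i$.*

*(i) For $|y|\le n^{1/4}$, we have $q_i(y)\lesssim h^{1+\beta/2}(1+|y|)^{\beta-1}$.*

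*(ii) As $n\to\infty$ and $y\to\pm\infty$ with $|y|\le n^{1/4}$,*
$$q_i(y)\le(K+o(1))\,\gamma_{ih}^{-\beta}\,h^{1+\beta/2}|y|^{\beta-1}.$$
*Under Assumption 2.2, equality holds with $K_\pm$ in place of $K$.*

*(iii) For $x\ge1$, we have $\mathbb E[1+Z_i^2;\ i\in\mathcal J,\ |Y_i|\le x]\lesssim h^{1+\beta/2}x^\beta$.*

*Proof.* Let $\phi_v$ be the $N(0,v)$ density. The event of two or more jumps contributes $O(h^2)$ to $q_i$. For $|y|\le n^{1/4}$, this is $o(h^{1+\beta/2}(1+|y|)^{\beta-1})$. In the same range, a single jump of $J$ outside $[-1,1]$ makes an exponentially small contribution. What remains is
$$e^{-|\nu|h}\int_{(i-1)h}^{ih}\int_{|z|\le\sqrt n\gamma_t}\phi_{v_i}(y-z)\,\nu\Big(\frac z{\sqrt n\gamma_t}\Big)\frac{dz}{\sqrt n\gamma_t}\,dt.$$
The factor multiplying $\phi_{v_i}$ is at most $Kh^{\beta/2}\gamma_t^{-\beta}|z|^{\beta-1}$. The integral $\int\phi_v(y-z)|z|^{\beta-1}dz$ is bounded, and it is asymptotic to $|y|^{\beta-1}$ as $|y|\to\infty$. The region $|z-y|>|y|^{1/2}$ contributes only $o(|y|^{\beta-1})$ to it. Outside that region, $z/\sqrt n\to0$ and $z$ has the sign of $y$. This proves (i) and (ii).

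For (iii), separating one jump from several gives
$$\mathbb P(i\in\mathcal J,\ |\zeta_i|\le t)\lesssim h(t\sqrt h)^\beta+h^2,\qquad t>0.$$
Apply this conditionally on $Z_i$, with $t=x+\sqrt{v_i}|Z_i|$. ∎

The next lemma is a weighted van Trees inequality (Gill and Levit, 1995). The squared cosine prior is familiar from second-order minimax theory (Bickel, 1981).

**Lemma B.2.** *Let $\mathbf Y=\mathbf Z+\boldsymbol\zeta\in\mathbb R^l$, where $\mathbf Z$ is standard normal and $\boldsymbol\zeta$ is independent of $\mathbf Z$ and square integrable. Suppose that $e^{\theta/2}\mathbf Y$ is observed.*

*(i) The score for $\theta$ is $\frac12\mathbb E[\mathbf Y\cdot\mathbf Z-l\mid\mathbf Y]$. The Fisher information $I$ does not depend on $\theta$, and $I\le l/2+\mathbb E|\boldsymbol\zeta|^2/4$.*

*(ii) Under the prior density $w(\theta)=\frac2\Lambda\cos^2\big(\pi(\theta-\theta_0)/\Lambda\big)$ on $|\theta-\theta_0|\le\Lambda/2$, every estimator satisfies*
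$$\mathbb E(Te^{-\theta}-1)^2\ge\big(1+I+4\pi^2/\Lambda^2\big)^{-1}.$$

*Proof.* The observation has density $f_\theta(x)=e^{-l\theta/2}\,\mathbb E\phi(e^{-\theta/2}x-\boldsymbol\zeta)$, where $\phi$ is the standard normal density on $\mathbb R^l$. Differentiation gives the score $\ell_\theta$, and Jensen's inequality gives the bound on $I$.

For (ii), we may assume that $T$ is bounded. Integrating by parts in $\theta$,
$$1=\iint(T-e^\theta)\,\partial_\theta\big(e^{-\theta}wf_\theta\big)\,d\theta\,dx=\mathbb E\big[(Te^{-\theta}-1)(\ell_\theta+w'/w-1)\big].$$
The three terms in the last factor are orthogonal, with second moments $I$, $4\pi^2/\Lambda^2$ and $1$. The claim follows from Cauchy–Schwarz. ∎

**Lemma B.3.** *In Lemma B.2, suppose that $n/2\le l\le n$ and $|\boldsymbol\zeta|\le bN$, where $b^2=O(L)$ and $N$ is Poisson with mean at most one. Let $V=e^\theta|\mathbf Y|^2/l$ be the observed mean square, and let $T'$ be the projection of an estimator $T$ onto $[V/1.2,\,1.2V]$. Then*
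$$\mathbb E(T'e^{-\theta}-1)^2\le\mathbb E\big[(Te^{-\theta}-1)^2\wedge1\big]+\epsilon_n,$$
*where $\epsilon_n$ is negligible, uniformly in $T$, $\theta$ and $l$.*

*Proof.* If $Ve^{-\theta}\in[1/1.2,\,1.2]$, the interval contains $e^\theta$ and lies within $[e^\theta/1.44,\,1.44e^\theta]$. The inequality between the losses then holds pointwise. The complementary event has negligible probability, by chi-square and Poisson tail bounds. On it, the loss of $T'$ is at most $(1+1.2Ve^{-\theta})^2$, which has bounded second moment. ∎

**Lemma B.4.** *Use the notation (12), and let $\tau=\tau_n\in(0,1]$ satisfy $\tau sh\,e^{b^2/2}\to0$. Let $Y=Z+\zeta$, where $\zeta=\sqrt nJ_h$ and $J$ has Lévy measure $\tau\nu_b$. Then the Fisher information about $\theta$ in $e^{\theta/2}Y$ satisfies*
$$I_n(\tau)\le\frac12-(1-o(1))\,\frac{\tau n}4\,\Pi_n(c').$$

*Proof.* Write the density of $Y$ as $f_0+f_1$, where $f_0=e^{-\tau sh}\phi$ corresponds to no jump. By Lemma B.2(i), the score is $(f_0\ell_0+f_1\ell_1)/(f_0+f_1)$, where
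$$\ell_0(y)=\frac{y^2-1}2,\qquad\ell_1(y)=\frac12\,\mathbb E[YZ-1\mid Y=y,\text{ a jump occurs}].$$
With $\chi=f_0f_1/(f_0+f_1)$, we have the identity
$$I_n(\tau)=\int\ell_0^2f_0+\int\ell_1^2f_1-\int(\ell_0-\ell_1)^2\chi.\tag{14}$$
The first term is at most $1/2$. By Jensen's inequality and the symmetry of $\nu_b$,
$$\int\ell_1^2\chi\le\int\ell_1^2f_1\le\tau sh\Big(\frac12+\frac{b^2}4\Big)=o\big(\tau n\Pi_n(c')\big).\tag{15}$$

Since $f_1\le\tau sh$, the hypothesis implies that $\chi=(1-o(1))f_1$ uniformly on $[-b,b]$. Restrict to the event that exactly one jump occurs, $|Z|\le\sqrt b$, and $b^{3/4}\le|\zeta|\le b-\sqrt b$. On this event $|Y|\le b$ and $\ell_0(Y)^2=(1+o(1))\zeta^4/4$. Therefore
$$\int\ell_0^2\chi\ge(1-o(1))\,\frac{\tau Kh^{1+\beta/2}}4\cdot\frac{2b^{4+\beta}}{4+\beta}=(1-o(1))\,\frac{\tau n}4\,\Pi_n(c').$$
By (15) and the triangle inequality in $L^2(\chi)$, the same lower bound holds for $\int(\ell_0-\ell_1)^2\chi$. Substituting in (14) proves the lemma. ∎
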